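# The Ring Star Problem in the Plane: Separator Analysis and Subexponential Exact Algorithms

Claude

*Autonomous unpublished manuscript*

The Ring Star Problem asks for a cycle through some of $n$ sites, with every client served by its nearest site on the cycle. This article treats instances in the Euclidean plane in which the ring cost is proportional to length, the sites have arbitrary fixed costs, and assignment costs are nondecreasing in distance. The analysis rests on a new structural theorem: the Delaunay graphs of all subsets of a point set in general position lie in a single graph of bounded degree, up to the deletion of a small fraction of the $n$ points from each. It yields a $2^{O(\sqrt n)}$ algorithm for the location part of the problem, which removes the logarithm from the classical $2^{O(\sqrt n\log n)}$ bound for discrete facility location, $p$-median and $p$-center in the plane. The Ring Star Problem itself is solved in time $2^{O(\sqrt{n\log n\log\log\Delta})}$, where $\Delta$ bounds the ratio of the largest to the smallest distance between sites and $\log\Delta$ is polynomial in $n$. Both running times are linear in the number of clients.

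**Keywords:** median cycle; facility location; Delaunay triangulation; separators; exact algorithms

## 1. INTRODUCTION

Many communication and transport systems have two levels. Users attach to nearby hubs, and the hubs are linked by a backbone. When the backbone is a cycle, the choice of hubs combines a location problem with a Traveling Salesman Problem (TSP). Labbé et al. [15] studied this combination as the *Ring Star Problem* (RSP). They described facets of its polytope and solved instances with up to 300 points in the plane by branch and cut. The hardest instances were those with small rings, and they attributed the difficulty to the location part. This raises the question of how fast planar instances can be solved in the worst case, and of whether location is really more expensive than routing.

The problem can be stated as follows. Let $P$ be a set of $n$ distinct *sites* and $C$ a set of $m\ge1$ *clients* in the plane. One site is the *root*. Each site $a$ has a fixed cost $f_a$, and each client $j$ has a nondecreasing cost function $\varphi_j$, which may take the value $+\infty$. A solution is a set $X\subseteq P$ of at least three *hubs*, including the root, together with a cycle $E$ through $X$. For a given $\alpha\ge 0$, its cost is
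$$\alpha\,\mathrm{length}(E)+\sum_{a\in X}f_a+\sum_{j\in C}\varphi_j(\mathrm{dist}(j,X)).\tag{1}$$
The Euclidean instances of [15], before their costs are rounded, have $C=P$ and linear $\varphi_j$. Functions with values in $\{0,+\infty\}$ give covering tour problems [10].

Dropping the cycle, the root and the requirement of three hubs gives the *location problem*. It contains uncapacitated facility location. When $|X|$ is prescribed, it also contains the discrete $p$-median problem and the decision version of the discrete $p$-center problem. Replacing the cycle by a spanning tree of $X$ gives the *tree star problem*.

Exact methods for the RSP have mostly been polyhedral [14, 15]. The best worst-case bound we know is $2^n$ times a polynomial, by dynamic programming over subsets. Much more is known about the two parts separately. Hwang et al. [13] solved the planar Euclidean TSP in time $n^{O(\sqrt n)}$ and the $p$-median and $p$-center problems in time $n^{O(\sqrt p)}$. Marx and Pilipczuk [16] extended bounds of the latter kind to many location problems, using separators of Voronoi diagrams. These algorithms guess a separator and spend $\log n$ bits on each of its points. For the TSP, de Berg et al. [4] removed the logarithm by means of a packing property of optimal tours. Assignments under arbitrary fixed costs have no such property, and to our knowledge $2^{O(\sqrt n\log n)}$ has remained the best bound in terms of $n$ for the location problem. Recent related work on exact Euclidean $k$-means and $(k,z)$-clustering can be found in [1, 2].

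Our aim is to remove this logarithm for location, and then to handle location and routing together. Running times refer to a real RAM with square roots, on which each $\varphi_j$ is evaluated in constant time. All algorithms are deterministic, and the number of hubs may be prescribed.

**Theorem 1.1.** *The location problem and the tree star problem in the Euclidean plane can be solved in time $2^{O(\sqrt n)}\,m$. For the location problem, polynomial space suffices.*

**Theorem 1.2.** *Let $\Delta\ge4$ bound the ratio of the largest to the smallest distance between sites, and suppose that $\log\Delta\le n^{O(1)}$. Then the RSP in the Euclidean plane can be solved in time*
$$2^{O(\sqrt{n\log n\log\log\Delta})}\,m,$$
*and hence in time $n^{O(\sqrt n)}\,m$.*

The location problem contains the dominating set problem in unit disc graphs. An exponent $o(\sqrt n)$ for it would therefore give a subexponential algorithm for 3-SAT [5]. Both theorems come from the following fact.

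**Theorem 1.3.** *For every set $P$ of $n$ points in general position in the plane and every $t\ge1$, there is a graph $G$ on $P$ of maximum degree $O(t^{10})$ with the following property. For every $X\subseteq P$, the Delaunay graph of $X$ becomes a subgraph of $G$ after the deletion of at most $2n/t$ vertices.*

Thus, although the set of hubs is unknown, one can move from a hub to a neighboring hub by guessing a constant number of bits on average.

The article is organized as follows. Section 2 sets up the geometric model. Section 3 proves Theorem 1.3, and Section 4 derives separators with short descriptions. Section 5 gives the algorithms, and conclusions follow in Section 6. Two geometric statements are proved in the Appendix.

## 2. GEOMETRIC MODEL

Discs are open unless stated otherwise. *General position* means that no three points are collinear and no four are cocircular. We obtain it by an infinitesimal symbolic perturbation of the sites [8]. Geometric tests use the perturbed sites, while costs use the original ones. This is harmless, because a nearest hub, a shortest tour or a minimum spanning tree for the perturbed sites is also one for the original sites. We double $\Delta$ so that it also bounds the perturbed ratio.

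Two points of a finite set $Z$ are adjacent in the *Delaunay graph* of $Z$ if they lie on the boundary of a disc that avoids $Z$. In general position this graph is a plane triangulation of the convex hull. We use two standard facts:

- **(D1)** The points of $Z$ in any disc induce a connected subgraph of the Delaunay graph.
- **(D2)** A closed disc containing two points contains a disc having both on its boundary.

Fix a *frame* $\Phi$, consisting of the three corners of a large triangle around $P\cup C$, with $P\cup\Phi$ in general position. We require that the distance from $\Phi$ to the convex hull of $P\cup C$ exceed the diameter of $P\cup C$. For $X\subseteq P$, let $\mathrm{Del}(X)$ be the Delaunay triangulation of $X\cup\Phi$. All its faces, including the outer one, are triangles. The definitions and results of Sections 2–4 apply equally to any subset of the sites in place of $P$, with the same frame.

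A *split* is a triple $(A,S,B)$ of disjoint subsets of $P$ such that no closed disc whose interior avoids $S\cup\Phi$ meets both $A$ and $B$. It *fits* $X$ if $S\subseteq X\subseteq A\cup S\cup B$.

A split divides the clients without any further knowledge of $X$. For a client $j$, consider the closed disc with center $j$ and radius $\mathrm{dist}(j,S\cup\Phi)$. Call $j$ an *$A$-client* if this disc meets $A$, and a *$B$-client* otherwise. If the split fits $X$, the nearest hub of $j$ lies in this disc. Consequently,
$$\text{the nearest hub of an $A$-client is in } A\cup S,\text{ and that of a $B$-client is in } B\cup S.\tag{2}$$

Splits can be generated from $S$ alone. A *labeling* of $\mathrm{Del}(S)$ gives each bounded triangle one of the labels $\mathsf A,\mathsf B,\mathsf 0$, so that no $\mathsf A$-triangle shares an edge with a $\mathsf B$-triangle. A site *conflicts* with a triangle if it lies in its circumdisc. Every site outside $S$ conflicts with at least one triangle. Let $A$ be the set of sites outside $S$ that conflict only with $\mathsf A$-triangles, and define $B$ likewise.

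Two vertices of $\mathrm{Del}(X)$ are *opposite* if they are the third vertices of two faces sharing an edge. A partition $(X_A,S,X_B)$ of $X$ is *firm* if no vertex of $X_A$ is adjacent or opposite to a vertex of $X_B$. The proof of the following result is given in the Appendix.

**Proposition 2.1.** *(i) Every labeling of $\mathrm{Del}(S)$ defines a split.*

*(ii) Let $(X_A,S,X_B)$ be firm. Label a triangle of $\mathrm{Del}(S)$ by $\mathsf A$ if it conflicts with a point of $X_A$, by $\mathsf B$ if it conflicts with a point of $X_B$, and by $\mathsf 0$ otherwise. This is a well-defined labeling, and its split satisfies $X_A\subseteq A$ and $X_B\subseteq B$.*

There are only $2^{O(|S|+1)}$ labelings for a given $S$. The difficulty is to find $S$ among the $n$ sites.

## 3. DELAUNAY MATCHINGS

A *Delaunay matching* is a matching $M$ on $P$ that is contained in the Delaunay graph of its own vertex set $V(M)$. Any matching in the Delaunay graph of a larger point set has this property. We show that large Delaunay matchings cannot avoid one another. The key is the following lemma.

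**Lemma 3.1.** *Let $Y$ and $R=R_1\cup R_2\cup R_3$ be disjoint subsets of $P$. Suppose that each $a\in Y$ lies on the boundary of three discs $D_1(a),D_2(a),D_3(a)$ that avoid $Y$, and that $D_i(a)$ meets $R_j$ if and only if $i\ne j$. Then $|Y|\le32|R|$.*

**Proof.** Let $J$ range over the four subsets of $\{1,2,3\}$ with at least two elements, and put $R_J=\bigcup_{j\in J}R_j$. Call $a\in Y$ *exceptional for $J$* if, in the Delaunay graph of $Y\cup R_J$, it has at least three neighbors in $R_J$, or it forms a Delaunay triangle with two points of $R_J$.

If $k$ points are of the first kind, the edge bound for bipartite planar graphs gives $3k\le2(k+|R|)$, so $k\le 2|R|$. There are at most $3|R|$ edges inside $R_J$, so at most $6|R|$ points are of the second kind. It therefore suffices to show that every $a\in Y$ is exceptional for some $J$.

Suppose that $a$ is not. Let $V$ be its closed Voronoi cell with respect to $Y$. The centers $o_1,o_2,o_3$ of its discs lie in $V$. For $s\in R$, define the affine function $\psi_s(x)=|x-a|^2-|x-s|^2$ and the convex set
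$$H_s=\{x\in V:\psi_s(x)>0\}.$$
Then $o_i\in H_s$ if and only if $s\in D_i(a)$. Let $U_J=\bigcup_{s\in R_J}H_s$. The Voronoi cell of $a$ with respect to $Y\cup R_J$ is $V\setminus U_J$. Hence $U_J$ is already the union of the sets $H_s$ over the at most two Delaunay neighbors $s\in R_J$ of $a$.

If there are two such neighbors $s,s'$, then $H_s$ and $H_{s'}$ are disjoint. To see this, suppose that $q$ lies in both, and take $z,z'\in V\setminus U_J$ with $\psi_s(z)=0$ and $\psi_{s'}(z')=0$. The segment $z'q$ contains a point $y$ with $\psi_s(y)=0$ and $\psi_{s'}(y)\ge0$. The segment $zy$ then contains a point at which both functions vanish. This point lies in $V\setminus U_J$, so $ass'$ is a Delaunay triangle, contrary to our assumption.

Thus $U_J$ has at most two connected components, and each of them is a single set $H_s$. If $s\in R_j$, then $H_s$ misses $o_j$. On the other hand, each $o_i$ lies in $U_J$, because $J$ contains an index other than $i$. In summary, $U_J$ contains all three centers, and each of its components misses some $o_j$ with $j\in J$.

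For $J=\{1,2,3\}$, it follows that one component contains exactly two centers, say $o_1$ and $o_2$, and the other contains $o_3$. In the smaller set $U_{\{1,2\}}$, the point $o_3$ is still separated from $o_1$ and $o_2$. Moreover, no component of this set contains both $o_1$ and $o_2$. It therefore has three components, a contradiction. ∎

The next proof applies the random sampling method of Clarkson and Shor [7] twice.

**Proposition 3.1.** *Let $t\ge1$. If $M_1,\dots,M_r$ are pairwise edge-disjoint Delaunay matchings on $P$, each with at least $n/t$ edges, then $r=O(t^{10})$.*

**Proof.** Put $X_i=V(M_i)$. For each edge of $M_i$, fix a disc that avoids $X_i$ and has both ends on its boundary. For $a\in X_i$, let $D_i(a)$ be the disc of the edge of $M_i$ at $a$. Set
$$h=3072\,t^3,\qquad \theta=1/(96\,t^3).$$
Write $i\to_a j$ if $a\in X_i\cap X_j$ and $|D_i(a)\cap X_j|\le h$.

Fix an ordered triple $(i_1,i_2,i_3)$ of indices. Let $Y$ be the set of points $a\in X_{i_1}\cap X_{i_2}\cap X_{i_3}$ for which none of the six relations $i_k\to_a i_l$, $k\neq l$, holds. We claim that
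$$|Y|\le192\,n/h.\tag{3}$$
Sample each point of $P\setminus Y$ independently with probability $3/h$, and let $R_l$ be the set of sampled points of $X_{i_l}$. For $a\in Y$, the disc $D_{i_k}(a)$ avoids $X_{i_k}$, and hence avoids $Y$ and $R_k$. For $l\neq k$, it contains more than $h$ points of $X_{i_l}$, so it misses $R_l$ with probability at most $e^{-3}$. Thus, with probability at least $1-6e^{-3}>1/2$, the three discs of $a$ satisfy the hypothesis of Lemma 3.1. Applying that lemma to the set of successful points and taking expectations gives $|Y|/2\le 96n/h$. This proves (3).

Call an index $i$ *bad at $a$* if $a\in X_i$ and $i\to_a j$ holds for fewer than $\theta r$ indices $j$. Let $b_a$ be the number of indices bad at $a$. Among the $b_a^3$ ordered triples of these indices, at most $6\theta r^3$ satisfy one of the six relations. Summing (3) over all $r^3$ triples yields
$$\sum_{a\in P}b_a^3\le nr^3\Big(6\theta+\frac{192}{h}\Big)=\frac{nr^3}{8t^3}.$$
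By convexity, $\sum_ab_a\le nr/(2t)$. Call an edge $ac\in M_i$ *good* if $i$ is bad at neither $a$ nor $c$. There are at least $nr/(2t)$ good edges.

Let $ac\in M_i$ be good, with disc $D$. There are at least $\theta^2r^2$ ordered pairs $(j,l)$ with $i\to_a j$ and $i\to_c l$. For each of them, the set $Z=X_j\cup X_l$ contains $a$ and $c$, and $|D\cap Z|\le2h$.

For a fixed $Z\subseteq P$, at most $24hn$ pairs of its points lie on the boundary of a disc containing at most $2h$ points of $Z$. Indeed, sample $Z$ with probability $1/(2h)$. Each such pair becomes a Delaunay edge of the sample with probability at least $(2h)^{-2}/4$, and the expected number of Delaunay edges is at most $3n/(2h)$.

Since the matchings are edge-disjoint, double counting gives
$$\frac{nr}{2t}\,\theta^2r^2\le 24hn\,r^2.$$
Hence $r\le48ht/\theta^2=O(t^{10})$. ∎

**Proof of Theorem 1.3.** Let $G$ be the union of a maximal family of edge-disjoint Delaunay matchings with at least $n/t$ edges each. Its maximum degree is $O(t^{10})$. For any $X$, a maximal matching among the Delaunay edges of $X$ outside $G$ has fewer than $n/t$ edges. Delete its vertices. ∎

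Observe that some deletion is necessary, since every pair of points is a Delaunay edge of itself. The Delaunay condition is also necessary: points in convex position admit $\Omega(n)$ edge-disjoint noncrossing matchings of linear size.

We now combine all values of $t$. Assume $n\ge2$ and let $L=\lceil\log_2n\rceil$. An *address function* is a symmetric function $\kappa$ from pairs of points of $P\cup\Phi$ to $\{1,\dots,L\}$ such that, for an absolute constant $c_0$:

- **(A1)** For all $a$ and $i$, at most $2^{c_0i}$ points $b$ satisfy $\kappa(a,b)\le i$.
- **(A2)** For every $X\subseteq P$, there are weights $\omega_a\in\{1,\dots,L\}$ on $X\cup\Phi$ such that $\sum_a\omega_a^2\le c_0n$, and $\kappa(a,b)\le\max\{\omega_a,\omega_b\}$ for every edge $ab$ of $\mathrm{Del}(X)$.

Call a matching on $P$ *framed* if it is contained in $\mathrm{Del}(X)$ for some $X$. A framed matching is a Delaunay matching.

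**Proposition 3.2.** *An address function exists.*

**Proof.** Let $I=\lfloor(\log_2n)/5\rfloor$. For $i=1,\dots,I$, put $t=2^i$ and build a graph $G_i$ from the empty graph. Repeatedly add a framed matching that has at least $n/(12t)$ edges and no edge in $G_i$. The process may stop at any time when no framed matching with at least $n/t$ edges is edge-disjoint from $G_i$. (The factor 12 will be needed in Section 5.) By Proposition 3.1, there are $O(2^{10i})$ additions, and this also bounds the maximum degree of $G_i$.

Let $\kappa(a,b)$ be the least $i$ with $ab\in G_i$, or $L$ if there is none. Property (A1) follows.

Given $X$, let $Z_i$ be the vertex set of a maximal matching among the edges of $\mathrm{Del}(X)-\Phi$ that are not in $G_i$, and let $Z_0=X$. Then $|Z_i|\le2n/2^i$. Put $\omega_a=L$ for $a\in Z_I\cup\Phi$, and $\omega_a=1+\max\{i:a\in Z_i\}$ otherwise. We obtain
$$\sum_a\omega_a^2\le\sum_{i<I}(i+1)^2\,\frac{2n}{2^i}+L^2\Big(\frac{2n}{2^I}+3\Big)=O(n).$$
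Consider an edge $ab$ of $\mathrm{Del}(X)$ with neither end in $Z_I\cup\Phi$, and let $i=\max\{\omega_a,\omega_b\}\le I$. Neither end is in $Z_i$, so $ab\in G_i$ and $\kappa(a,b)\le i$. For the other edges, the required inequality is just $\kappa(a,b)\le L$. ∎

## 4. SEPARATOR ANALYSIS

Fix an address function. The *span* of $S\subseteq P$ is the minimum total $\kappa$-value of a spanning tree on $S\cup\Phi$. A set of span at most $s$ has at most $s$ points, and it can be encoded in $O(s)$ bits. To do so, traverse the tree depth first from a fixed frame point. At each forward step, record $\kappa$ in unary and identify the new point with $O(\kappa)$ bits, using (A1). Each backward step takes $O(1)$ bits.

We need two lemmas. The first is a weighted separator theorem of the type proved by Gazit and Miller [9]. We recall the circle packing argument of Miller et al. [17], which gives the form required here.

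**Lemma 4.1.** *Let the nodes of a simple plane triangulation with at least four nodes have positive weights $w$ and nonnegative masses of total $n$. Then the nodes can be partitioned into $N_A,K,N_B$ so that*

1. *no edge joins $N_A$ to $N_B$, and each of these sets has mass at most $3n/4$;*
2. *$K$ is empty or is the node set of a path;*
3. *$w(K)=O\big((\sum_vw(v)^2)^{1/2}\big)$.*

**Proof.** If some node has mass at least $n/4$, let $K$ consist of that node and let $N_B=\emptyset$. Otherwise, use Koebe's theorem to represent the nodes by touching caps on the sphere, and put each mass at a point inside its cap. After a Möbius transformation, the center of the sphere is a centerpoint of the masses [17]. Every open hemisphere then has mass at most $3n/4$.

Let $K$ be the set of caps met by a random great circle, and let $N_A$ and $N_B$ be the sets of caps on its two sides. Consecutive caps along the circle border a common triangular gap, so they touch. A cap of angular radius $\rho_v$ is met with probability at most $\rho_v$, and $\sum_v\rho_v^2=O(1)$. The Cauchy–Schwarz inequality bounds the expectation of $w(K)$. ∎

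The second lemma limits the interaction between routing and location. Its proof is given in the Appendix.

**Lemma 4.2.** *Let $E$ be a subset of the edges of a shortest tour through some of the sites. Let $D$ be a disc that contains no end of an edge of $E$ and has a site $a$ on its boundary. Then the closed radius of $D$ ending at $a$ meets $O(\log\log\Delta)$ edges of $E$.*

Call such a set $E$ a *partial tour*. When partial tours are considered, let $\lambda=O(\log\log\Delta)$ be twice the bound of Lemma 4.2. Otherwise let $\lambda=0$ and $E=\emptyset$.

**Proposition 4.1.** *There are absolute constants $c_1,c_2$ such that the following holds for $n\ge c_1(1+\lambda)^2$ and $s=c_2\sqrt{n(1+\lambda L)}$. Given an address function, one can list in time $2^{O(s)}$ and polynomial space a family of splits with*
$$|S|\le s,\qquad |A\cup S|\le4n/5,\qquad |B\cup S|\le4n/5.\tag{4}$$
*For every $X\subseteq P$ and every partial tour $E$ with ends in $X$, some listed split fits $X$ and has no edge of $E$ between $A$ and $B$.*

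**Proof.** Enumerate all sets $S$ of span at most $s$ and all labelings of $\mathrm{Del}(S)$, and retain the splits satisfying (4). It remains to find a suitable split for given $X$ and $E$. If $X=\emptyset$, the split $(\emptyset,\emptyset,\emptyset)$ will do. Otherwise, take the weights $\omega$ of (A2). A vertex is *lighter* than another if its weight is smaller, ties being broken in a fixed way.

*The auxiliary graph.* Let $\Gamma$ be the barycentric subdivision of $\mathrm{Del}(X)$. Its nodes are the vertices, edges and faces of $\mathrm{Del}(X)$, and incident objects are adjacent. Put a unit mass on each vertex of $X$, and for each site of $P\setminus X$ put a unit mass on the face containing it. A face is *crowded* if its mass exceeds $L^2$.

Associate a set $\mathrm{rep}(v)\subseteq X\cup\Phi$ with each node $v$ as follows:

- For a vertex $a$, let $\mathrm{rep}(a)=\{a\}$.
- For an edge, $\mathrm{rep}$ contains its lighter end. In addition, for each pair of opposite vertices, choose *one* edge across which they are opposite, and add the lighter vertex of the pair to the set of that edge.
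- For a face, $\mathrm{rep}$ is the union of the sets of its three edges. If the face is crowded, add its three vertices.

Each set $\mathrm{rep}(v)$ has at most six points, induces a connected subgraph of $\mathrm{Del}(X)$, and contains a vertex of $v$. Let $w(v)=\sum_{a\in\mathrm{rep}(v)}\omega_a$, so that $1\le w(v)\le6L$.

A simple planar graph has an orientation with outdegrees at most three. For nonnegative numbers $\beta_a$ on its vertices, it therefore satisfies
$$\sum_{\text{edges }ab}\min\{\beta_a,\beta_b\}\le3\sum_a\beta_a.\tag{5}$$
The opposite pairs form a union of five planar graphs. Indeed, the edges of the cubic dual of $\mathrm{Del}(X)$ can be partitioned into five matchings, and the pairs arising from one matching can be drawn in disjoint quadrilaterals. Apply (5) with $\beta=\omega^2$ to these graphs and to $\mathrm{Del}(X)$. Since each edge lies on two faces and at most $n/L^2$ faces are crowded, we get
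$$\sum_{v}w(v)^2=O(n).\tag{6}$$

*Adding the tour edges.* Draw $\Gamma$ on the sphere using the Voronoi diagram of $X\cup\Phi$. Vertex nodes stay at their points, edge nodes go inside the corresponding Voronoi edges, and face nodes go to the Voronoi vertices, with the outer face at infinity. Edges are drawn straight.

By the choice of the frame, $E$ meets only Voronoi cells of points $a\in X$. Such a cell is divided into triangles, each having two sides that end at $a$. These two sides are radii as in Lemma 4.2. The triangle contains no other point of $X$, so an edge of $E$ that meets its third side also meets one of the two radii. Thus each edge of $\Gamma$ is met by at most $\lambda$ edges of $E$. After a small displacement of the edge and face nodes, all intersections other than common ends are proper crossings. The edges of $E$ do not cross one another, as they belong to a shortest tour.

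For an edge $g$ of $\Gamma$, let $v_g$ be an end with the smaller value of $w$, and put $w_g=w(v_g)$. By (5) and (6), $\sum_gw_g=O(n)$. Replace each edge of $E$ by $L$ parallel *strands*. Where these strands cross $g$, divide them into $\lceil L/w_g\rceil$ consecutive groups of at most $w_g$ strands. Pinch each group into one new node on $g$, of weight $w_g$ and mass zero. The squared weights of all new nodes sum to at most
$$\sum_g\lambda\,(L+w_g)\,w_g=O(\lambda Ln).$$
Delete repeated edges, and add edges to obtain a simple plane triangulation $\Gamma^*$. Every edge of $\Gamma^*$ lies in a closed face of $\Gamma$. Lemma 4.1 gives a partition $N_A^*,K^*,N_B^*$ of $\Gamma^*$ with
$$W:=w(K^*)=O\big(\sqrt{n(1+\lambda L)}\big).$$

*The separator.* Form $K_0$ from $K^*$ by replacing each new node on an edge $g$ by $v_g$. Since the faces of $\Gamma$ are triangles, the path $K^*$ becomes a walk in $\Gamma$ of total weight $W$, in which consecutive nodes are equal or adjacent.

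If an edge of $E$ joins $N_A^*$ to $N_B^*$, each of its $L$ strands contains a new node of $K^*$. These nodes have total weight at least $L$ and belong to no other edge of $E$. There are thus at most $W/L$ such edges. Add one end of each to $K_0$, and call the result $K$. Then $|K|\le2W$.

Let $N_A$ and $N_B$ be the sets of nodes of $\Gamma-K$ that lie in $N_A^*$ and $N_B^*$. No edge of $E$ joins them. No edge $g$ of $\Gamma$ joins them either, since $g$ would then carry a node of $K^*$ and $v_g$ would be in $K$. Define
$$S=\Big(\bigcup_{v\in K}\mathrm{rep}(v)\Big)\setminus\Phi,\qquad X_A=(X\cap N_A)\setminus S,\qquad X_B=(X\cap N_B)\setminus S.$$

This partition of $X$ is firm. If $a\in X_A$ and $b\in X_B$ were adjacent, the node of the edge $ab$ would be in $K$. If they were opposite, then the edge chosen for this pair, or one of its two faces, would be in $K$. In both cases the lighter of $a$ and $b$ would be in $S$. Proposition 2.1 now gives a split $(A,S,B)$ that fits $X$ and has no edge of $E$ between $A$ and $B$.

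*The span.* By (A2), each set $\mathrm{rep}(v)$ has a spanning tree of $\kappa$-value at most $5w(v)$. If $v$ and $v'$ are adjacent in $\Gamma$, their sets contain vertices of a common face of $\mathrm{Del}(X)$, so they intersect or can be joined at value at most $w(v)+w(v')$. The sets along the walk can therefore be connected at total value $O(W)$. Each of the at most $W/L$ added ends, and each frame point, can be attached at value at most $L$. The span of $S$ is thus $O(W+L)$. We choose $c_2$ so that both the span and $|K|$ are at most $s$.

*The balance.* Let $b\in A\setminus X$, and let $\tau$ be the face of $\mathrm{Del}(X)$ containing $b$. No vertex of $\tau$ is in $X_B$, since the closed circumdisc of $\tau$ would then meet both $A$ and $B$. Nor can all three vertices lie in $S\cup\Phi$, since $\tau$ would then be a $\mathsf 0$-triangle of $\mathrm{Del}(S)$ in conflict with $b$. Hence $\tau$ has a vertex in $X_A$. It follows that either $\tau\in N_A$, or $\tau\in K$ and $\tau$ is not crowded. As $A\cap X=X_A$, we obtain
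$$|A\cup S|\le 3n/4+sL^2+s.$$
For $1+\lambda\le\sqrt{n/c_1}$ and $c_1$ large enough, this is at most $4n/5$. The same argument applies to $B$. ∎

## 5. DIVIDE-AND-CONQUER ALGORITHM

We first describe the algorithm for the RSP. A *subproblem* $(Q,T,C')$ consists of a set of sites $Q$, a set $T\subseteq Q$ of compulsory hubs, and a set of clients $C'$. A *partial solution* is a multigraph $(X,E)$ such that

- $T\subseteq X\subseteq Q$;
- vertices of $X\setminus T$ have degree two, and vertices of $T$ have degree at most two;
- every connected component meets $T$.

Its cost is given by (1), counting only the fixed costs of $X\setminus T$ and the clients of $C'$. A client costs $+\infty$ if $X$ is empty. The *type* of a partial solution consists of the degrees on $T$ and the number $|X\setminus T|$.

A *completion* of a partial solution is a set of auxiliary edges on $T$ that makes it connected. A family *represents* a partial solution $\sigma$ if every completion of $\sigma$ also completes a member of the family that has the same type and no larger cost. We use the following result of Bodlaender et al. [6], stated there for weighted partitions of $T$. A family $\mathcal F$ of one type can be *reduced*, in time $2^{O(|T|)}\,\mathrm{poly}(|\mathcal F|)$, to a subfamily of at most $2^{|T|}$ members that represents every member of $\mathcal F$. Its use within a geometric recursion follows [4].

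The initial subproblem has $Q=P$, $T=\{\text{root}\}$ and $C'=C$. Each subproblem is processed as follows.

**STEP 1 (Small subproblems).** If $|Q|<c_1(1+\lambda)^2$, enumerate all partial solutions and go to Step 5.

**STEP 2 (Splits).** Compute an address function for $Q$, as described below. List the splits of Proposition 4.1 that satisfy $T\subseteq A\cup S\cup B$.

**STEP 3 (Recursion).** For each split, put $T_A=(T\cap A)\cup S$ and $T_B=(T\cap B)\cup S$. Divide $C'$ into its $A$-clients $C_A$ and its $B$-clients $C_B$. Solve $(A\cup S,T_A,C_A)$ and $(B\cup S,T_B,C_B)$.

**STEP 4 (Combination).** For each split, form all unions of one member from each of the two returned families. Keep the unions that are partial solutions of $(Q,T,C')$, and evaluate their costs.

**STEP 5 (Reduction).** Reduce the collected partial solutions of each type, and return the result.

At the top level, select a cheapest member in which the root has degree two and the number of hubs is admissible. It is connected and 2-regular with at least three vertices, so it is a ring.

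**Proposition 5.1.** *The family returned for a subproblem represents each of its partial solutions whose edge set is a partial tour. In particular, the selected ring is optimal.*

**Proof.** We use induction on $|Q|$. The claim is clear when Step 1 applies. Otherwise, let $\sigma=(X,E)$ be such a partial solution, and take the split given by Proposition 4.1. Let $\sigma_A$ consist of the vertices and edges of $\sigma$ within $A\cup S$. Let $\sigma_B$ consist of its vertices in $B\cup S$ and the remaining edges. No edge joins $A$ to $B$, so these are partial solutions of the two subproblems. By (2),
$$\mathrm{cost}(\sigma)=\mathrm{cost}(\sigma_A)+\mathrm{cost}(\sigma_B)+\sum_{a\in S\setminus T}f_a.$$
For any other union formed from this split in Step 4, the same relation holds with "$\le$", because each $\varphi_j$ is nondecreasing.

Fix a completion $F$ of $\sigma$. The graph formed by $\sigma_B$, $T$ and $F$ meets $\sigma_A$ exactly in $T_A$. The connections that it provides among the points of $T_A$ form a completion of $\sigma_A$. By induction, $\sigma_A$ can be replaced by a returned member of the same type and no larger cost, so that the whole graph remains connected. (If $T_A$ is empty, then $\sigma_A$ is the empty graph and is itself returned.) Then replace $\sigma_B$ in the same way.

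The resulting union is a partial solution of the same type as $\sigma$. It costs no more than $\sigma$ and is completed by $F$. Step 5 preserves the existence of such a member.

Finally, some optimal solution of the RSP uses a shortest tour through its hubs, and the claim applies to it with $F=\emptyset$. ∎

### Computation of an Address Function

The proof of Proposition 3.2 requires large framed matchings that avoid a given graph. We find them by using splits of smaller point sets.

**Proposition 5.2.** *An address function for $n$ sites can be computed in time $2^{O(\sqrt n)}$ and polynomial space.*

**Proof.** For $n$ below a constant, use exhaustive search. For larger $n$, it suffices to solve the following task polynomially many times: given a graph $G$ and $t\le n^{1/5}$, return a framed matching that avoids $G$, and that has at least $n/(12t)$ edges whenever such a matching with at least $n/t$ edges exists.

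Divide $P$ into four nearly equal parts. One of the six unions $P'$ of two parts contains at least one sixth of the edges of any given matching, and $|P'|\le n/2+2$. It is therefore enough to find, in each $P'$, a largest framed matching avoiding $G$, up to an additive error of $n^{4/5}/12$.

For $T\subseteq Q\subseteq P'$, call a matching $M$ on $Q\setminus T$ *feasible for $(Q,T)$* if it avoids $G$ and is contained in $\mathrm{Del}(V(M)\cup T)$. Start with $(P',\emptyset)$.

If $|Q|\le\sqrt n$, enumerate all $X$ with $T\subseteq X\subseteq Q$, and compute a maximum matching among the edges of $\mathrm{Del}(X)-(T\cup\Phi)$ outside $G$. This solves the problem exactly. If $|Q|>\sqrt n$, compute an address function for $Q$ recursively and list the splits with $\lambda=0$ and $T\subseteq A\cup S\cup B$. For each split, unite the matchings returned for $(A\cup S,T_A)$ and $(B\cup S,T_B)$, with $T_A,T_B$ as in Step 3. Return the largest union.

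Every such union is feasible. Indeed, an edge on the $A$ side has a witnessing disc that avoids $T_A\cup\Phi$ and the matched points on that side. The closure of this disc meets $A$, so it misses $B$. The other side is symmetric.

Now let $M$ be a largest feasible matching, and take a split that fits $V(M)\cup T$. By the definition of a split, no edge of $M$ joins $A$ to $B$. Deleting the at most $|S|$ edges that meet $S$ leaves feasible matchings for the two subproblems. The loss at this call is therefore at most
$$|S|=O(\sqrt{|Q|})=O(n^{-1/4}|Q|).$$
Along the recursion tree formed by these splits, the total size of the sets $Q$ grows by a factor of at most $1+O(n^{-1/4})$ per level. There are $O(\log n)$ levels, so this total stays $O(n)$. The overall loss is $O(n^{3/4}\log n)$, which is below $n^{4/5}/12$ for large $n$.

The constant $c_0$ does not depend on how the matchings are found, so the argument is not circular. By (4), the recursion makes $2^{O(\sqrt n)}$ calls. Each needs an address function for at most $n/2+2$ sites. The total time $\Theta(n)$ thus satisfies $\Theta(n)\le2^{O(\sqrt n)}\,\Theta(n/2+2)$, which gives $\Theta(n)=2^{O(\sqrt n)}$. Splits are generated one at a time, so the space is polynomial. ∎

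### Running Times

**Proof of Theorem 1.2.** Let $s=c_2\sqrt{n(1+\lambda L)}$ for the whole instance. At depth $d$ we have $|Q|\le(4/5)^dn$. Both $|S|$ and the logarithm of the number of splits are then $O((4/5)^{d/2}s)$. Summing over $d$ shows that $|T|=O(s)$ throughout and that there are $2^{O(s)}$ subproblems.

Each returned family has at most $(n+1)6^{|T|}=2^{O(s)}$ members. By Proposition 5.2, Steps 2–5 take time $2^{O(s)}m$ per subproblem, apart from the recursive calls. The assumption on $\Delta$ gives $\lambda=O(\log n)$, so Step 1 enumerates only $2^{O(\log^4n)}$ multigraphs. Correctness is given by Proposition 5.1. ∎

**Proof of Theorem 1.1.** Take $\lambda=0$, so that $s=O(\sqrt n)$.

For the location problem, start with $T=\emptyset$. A partial solution is now just a set $X$ with $T\subseteq X\subseteq Q$, and it suffices to keep one cheapest set of each cardinality. The cost relation in the proof of Proposition 5.1 gives correctness. Processing the splits one at a time uses polynomial space.

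For the tree star problem, use simple graphs as partial solutions and drop the degrees from the definitions. In Proposition 5.1, replace partial tours by subsets of the edges of a minimum spanning tree of a set of sites containing $X$. The disc having such an edge as a diameter avoids $X\cup\Phi$. Hence no split that fits $X$ has such an edge between $A$ and $B$, and the rest of the proof is unchanged. The algorithm returns a cheapest connected graph, from which a spanning tree is extracted. ∎

## 6. CONCLUSIONS

We have shown that, in the Euclidean plane, uncapacitated location with arbitrary fixed costs admits the same $2^{O(\sqrt n)}$ bound as the TSP. We have also given what appears to be the first exact algorithm for the planar RSP whose exponent is of order $\sqrt n$ up to logarithmic factors, under the stated bound on $\Delta$. Both results follow from the fact that a point set has few edge-disjoint large Delaunay matchings.

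For the RSP we have not reached $2^{O(\sqrt n)}$. The extra factor comes from naming the ends of ring edges that pass between hubs, and we do not know whether it is necessary. Our analysis does not cover hub capacities, which invalidate (2), or rounded ring costs, for which an optimal tour need not be a shortest Euclidean tour. The algorithms are intended as worst-case results and have not been implemented.

## APPENDIX

**Proof of Proposition 2.1.** (i) Suppose that a closed disc whose interior avoids $S\cup\Phi$ contains $a\in A$ and $b\in B$. By (D2), $ab$ is an edge of $\mathrm{Del}(S\cup\{a,b\})$.

We use the standard description of point insertion [11]: the triangles in conflict with the new point are removed, and the point is joined to the boundary of the hole. Since $b$ becomes adjacent to $a$, it conflicts with a triangle $auv$ of $\mathrm{Del}(S\cup\{a\})$. The edge $uv$ belongs to a triangle $\tau$ of $\mathrm{Del}(S)$ that conflicts with $a$, while the face $\tau'$ on its other side does not.

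Among the circles through $u$ and $v$, the one through $a$ lies between the circumcircles of $\tau$ and $\tau'$. Its disc is therefore covered by their discs. If $\tau'$ is the outer face, its disc is replaced by a half-plane that contains no site. Thus $b$ conflicts with $\tau$ or with a bounded triangle adjacent to $\tau$. Since $\tau$ is labeled $\mathsf A$, neither can be labeled $\mathsf B$. This contradicts $b\in B$.

(ii) By (D1), no disc that avoids $S\cup\Phi$ meets both $X_A$ and $X_B$. Hence each triangle receives exactly one label.

Suppose that an $\mathsf A$-triangle and a $\mathsf B$-triangle share an edge $uv$. Move a disc continuously from the circumdisc of the first to that of the second, keeping $u$ and $v$ on its boundary. Every intermediate disc avoids $S\cup\Phi$. The positions in which it meets $X_A$ and those in which it meets $X_B$ form disjoint, nonempty, relatively open subsets of an interval. In some position it therefore meets neither, so $uv$ is an edge of $\mathrm{Del}(X)$.

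Move from this position toward the $\mathsf A$-triangle. The first point of $X$ encountered is the third vertex of a face of $\mathrm{Del}(X)$ on $uv$. It lies in the circumdisc of the $\mathsf A$-triangle, so it belongs to $X_A$. In the same way, the third vertex on the other side belongs to $X_B$. These two vertices are opposite, contrary to firmness.

We thus have a labeling. The inclusions $X_A\subseteq A$ and $X_B\subseteq B$ hold by its definition. ∎

**Proof of Lemma 4.2.** Scale so that $D$ has radius one. By general position, at most two edges of $E$ contain $a$, and we disregard them. Orient the edges along the tour. Each remaining edge $e$ that meets the radius does so at a distance $y\in(0,1]$ from $a$. The meeting point divides $e$ into a tail of length $u$ and a head of length $v$. Both ends of $e$ are outside $D$, so the intersecting chords theorem gives
$$uv\ge y(2-y)\ge y.\tag{7}$$

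As in analyses of the 2-opt heuristic [3], divide the edges into six classes so that directions within a class differ by at most $60^\circ$. Let $e=pq$ and $e'=p'q'$ be in one class, with parameters $(y,u,v)$ and $(y',u',v')$. Optimality of the tour gives
$$|pq|+|p'q'|\le|pp'|+|qq'|.$$
Two vectors making an angle of at most $60^\circ$ differ by at most the length of the longer one. Hence
$$|pp'|\le|y-y'|+\max\{u,u'\},\qquad |qq'|\le|y-y'|+\max\{v,v'\}.$$
Combining these inequalities yields
$$\min\{u,u'\}+\min\{v,v'\}\le2|y-y'|.\tag{8}$$

An edge of length at least $1/2$ has $u\ge1/4$ or $v\ge1/4$. By (8), two edges of one class that both have $u\ge1/4$ meet the radius at least $1/8$ apart, and likewise for $v$. There are thus $O(1)$ edges of length at least $1/2$.

An edge $e$ of length $|e|<1/2$ has $u>2y$ and $v>2y$, by (7). If $e'$ is another edge of its class with $y'\le y$, then (8) forces both minima to be attained by $e'$. Therefore
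$$|e'|=u'+v'\le2y\le2uv\le|e|^2.$$
List the short edges of a class as $e_1,\dots,e_k$ in nonincreasing order of $y$. Then
$$1/\Delta\le|e_k|/|e_1|\le|e_1|^{2^{k-1}-1}\le2^{-(2^{k-1}-1)},$$
so that $k\le1+\log_2(1+\log_2\Delta)$. ∎

## REFERENCES

[1] Exact Euclidean $k$-means: Faster in the plane, hard beyond it, arXiv:2612.26377, 2026.

[2] The blessing of low dimensionality for $(k,z)$-clustering, arXiv:2612.27002, 2026.

[3] B. Chandra, H. Karloff, and C. Tovey, New results on the old $k$-opt algorithm for the traveling salesman problem, SIAM J Comput 28 (1999), 1998–2029.

[4] M. de Berg, H.L. Bodlaender, S. Kisfaludi-Bak, and S. Kolay, An ETH-tight exact algorithm for Euclidean TSP, SIAM J Comput 52 (2023), 740–760.

[5] M. de Berg, H.L. Bodlaender, S. Kisfaludi-Bak, D. Marx, and T.C. van der Zanden, A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs, SIAM J Comput 49 (2020), 1291–1331.

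[6] H.L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth, Inform Comput 243 (2015), 86–111.

[7] K.L. Clarkson and P.W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput Geom 4 (1989), 387–421.

[8] H. Edelsbrunner and E.P. Mücke, Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms, ACM Trans Graph 9 (1990), 66–104.

[9] H. Gazit and G.L. Miller, Planar separators and the Euclidean norm, Proc SIGAL, Lecture Notes in Computer Science 450, Springer, 1990, pp. 338–347.

[10] M. Gendreau, G. Laporte, and F. Semet, The covering tour problem, Oper Res 45 (1997), 568–576.

[11] L.J. Guibas, D.E. Knuth, and M. Sharir, Randomized incremental construction of Delaunay and Voronoi diagrams, Algorithmica 7 (1992), 381–413.

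[12] M. Held and R.M. Karp, A dynamic programming approach to sequencing problems, J SIAM 10 (1962), 196–210.

[13] R.Z. Hwang, R.C. Chang, and R.C.T. Lee, The searching over separators strategy to solve some NP-hard problems in subexponential time, Algorithmica 9 (1993), 398–423.

[14] S. Kedad-Sidhoum and V.H. Nguyen, An exact algorithm for solving the ring star problem, Optimization 59 (2010), 125–140.

[15] M. Labbé, G. Laporte, I. Rodríguez Martín, and J.J. Salazar González, The ring star problem: Polyhedral analysis and exact algorithm, Networks 43 (2004), 177–189.

[16] D. Marx and M. Pilipczuk, Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams, ACM Trans Algorithms 18 (2022); arXiv:1504.05476.

[17] G.L. Miller, S.-H. Teng, W. Thurston, and S.A. Vavasis, Separators for sphere-packings and nearest neighbor graphs, J ACM 44 (1997), 1–29.
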